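# Sharp sublinear rates of the relaxed gradient projection algorithm for split equality problems with analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian, Shi and Chen stated that bounded linear regularity of a split equality problem makes the relaxed gradient projection algorithm converge linearly. We show that this fails, and we identify the rate that replaces it. We work in finite dimensions with a convex real-analytic constraint function whose minimum value is zero, a setting in which bounded linear regularity always holds. Let $a$ be the least order of vanishing of this function along a line, and let $b$ be its greatest finite order along the kernel of the coupling operator. For admissible step sizes bounded away from zero, convergence is linear if $a=b$, and the error is $O(k^{-a/(2(b-a))})$ if $a<b$. We prove that the latter rate is attained, from suitable starting points, on every instance in two classes: identity operators with two equal constraints and arbitrary step sizes, and arbitrary operators with $a=2$ and a constant step size. As a consequence, Polyak's method on a convex real-analytic function with a minimizer converges linearly from all starting points if and only if all its finite orders of vanishing coincide.

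**Keywords:** Split equality problem; Relaxed gradient projection algorithm; Bounded linear regularity; Lower bound; Polyak step size

## 1 Introduction

Let $H_1,H_2,H_3$ be Euclidean spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be linear, and let $C=\{c\le0\}\subseteq H_1$ and $Q=\{q\le 0\}\subseteq H_2$ be level sets of convex functions. Moudafi's split equality problem (SEP) [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

Projections onto $C$ and $Q$ can be expensive. As in Yang's relaxed CQ algorithm [2], one may project instead onto the half-spaces $C_k,Q_k$ obtained by linearizing $c,q$ at the current iterate. With $w=(x,y)\in H=H_1\times H_2$ and $G=[A,-B]$, the simultaneous method of [3] reads

$$w_{k+1}=P_{C_k\times Q_k}(w_k-\gamma_kG^*Gw_k). \tag{1.2}$$

For exact projections, bounded linear regularity yields linear convergence [4, 5]. Tian, Shi and Chen [6] sought the same conclusion for half-spaces. They put $h(w)=c(x)+q(y)$ and studied the relaxed gradient projection algorithm (RGPA), which for differentiable $h$ is

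$$w_{k+1}=P_{S_k}(w_k-\gamma_kG^*Gw_k),\qquad S_k=\{w: h(w_k)+\langle\nabla h(w_k),w-w_k\rangle\le0\}. \tag{1.3}$$

According to [6, Theorem 3.2], under bounded linear regularity and any of three step size rules, the iterates converge to a solution $w^*$ with

$$\|w_k-w^*\|=O(p^{\sigma_k}),\qquad 0<p<1,\quad \sigma_k=\sum_{i<k}\gamma_i. \tag{1.4}$$

The proof there obtains $\limsup h(w_k)\le0$ and then uses $h(w_k)\le 0$ for all large $k$, which does not follow. When $h$ takes a negative value, the gap can be closed by a standard argument; see Cegielski, Reich and Zalas [7] and Remark 3.3 below. We examine the remaining case, $\min h=0$.

For $G=0$, (1.3) is Polyak's method [8]. Ren et al. [9] proved its linear convergence when the smoothness and growth exponents match. He et al. [10] proved a polynomial upper bound under combined Hölder smoothness and Hölder growth, and their Table 1 lists no lower bound for that case. Their lower bounds for other classes use specially chosen two-dimensional functions. Sublinear behavior at degenerate minima is observed numerically in [11], and a sublinear example for cutter methods appears in [12]. Such examples do not say which functions are slow, or how slow a given function is.

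We address these questions for real-analytic $h$. Theorem 3.2 gives an upper bound in terms of two orders of vanishing, $a\le b$, by the usual Fejér argument. Our main results are two matching lower bounds for $a<b$, each valid for every instance in its class.

- Theorem 3.6 and Corollary 3.7 treat Polyak's method, and the SEP with $A=B=I$, $q=c$ and arbitrary step sizes. The slow orbit is built backwards in time. No symmetry or separability of $c$ is needed.
- Theorem 3.8 treats arbitrary $G$, when the Hessian of $h$ at a solution is nonzero and the step size is constant. It leads to a necessary and sufficient condition for linear convergence.

We do not settle the lower bound for general $G$ when the Hessian vanishes or the step size varies.

## 2 Preliminaries

We write $X\lesssim Y$ if $X$ is at most a positive constant times $Y$, and $X\asymp Y$ if this holds in both directions. Put

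$$S=\{h\le 0\},\qquad \Gamma=S\cap\ker G.$$

If $c,q\ge0$, as in all our examples, then $S=C\times Q$ and $\Gamma$ is the solution set of (1.1). We assume $\Gamma\ne\emptyset$ and translate a point of $\Gamma$ to the origin, which preserves the form of (1.3). Let $r(w)=h(w)/\|\nabla h(w)\|$ for $w\notin S$, and $r(w)=0$ for $w\in S$. Then $r(w_k)$ is the distance $d_{S_k}(w_k)$.

**Definition 2.1** ([5]) The problem is *boundedly linearly regular* if $d_\Gamma(w)\lesssim\|Gw\|$ on each bounded subset of $S$.

**Definition 2.2** Step sizes $\gamma_k\ge0$ are *admissible* if they are bounded and, for some $\varepsilon\in(0,1]$ and all large $k$,

$$\gamma_k\|G^*Gw_k\|^2\le(2-\varepsilon)\|Gw_k\|^2. \tag{2.1}$$

This covers the three rules of [6]. Indeed, it holds if $\limsup\gamma_k<2/\|G\|^2$. It also holds for $\gamma_k=\omega_k\|Gw_k\|^2/\|G^*Gw_k\|^2$ with $\omega_k\ge 0$ and $\limsup\omega_k<2$. In that rule we take $\gamma_k=\omega_k$ when $Gw_k=0$, which does not affect the iterates.

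**Definition 2.3** Let $1<m_1<\dots<m_s$ be real numbers. A differentiable convex function $f$ on a Euclidean space $E$ has *type* $(m_1,\dots,m_s)$ if there are an orthogonal decomposition $E=E_1\oplus\dots\oplus E_s$ into nonzero subspaces and constants $\alpha,\beta>0$ such that, near the origin,

$$\alpha\Phi(w)\le f(w)\le\beta\Phi(w),\qquad \Phi(w)=\sum_{i=1}^s\|w^i\|^{m_i}.$$

Here $w^i$ is the component of $w$ in $E_i$.

For $0<t<1$ put

$$\rho_i=t^{1/m_i},\qquad D_tu=\sum_i\rho_iu^i,\qquad f_t(u)=t^{-1}f(D_tu).$$

Note that $\rho_i/\rho_{i+1}\to0$ as $t\to0$. On any fixed bounded set, for all small $t$,

$$\alpha\Phi\le f_t\le\beta\Phi. \tag{2.2}$$

By convexity, $\nabla f_t$ is then bounded on each bounded set, uniformly for small $t$. Taking $t=\Phi(w)$ shows that the components of the gradient satisfy

$$\|\nabla_if(w)\|\lesssim f(w)^{1-1/m_i}\quad\text{near }0. \tag{2.3}$$

The first assertion of the next lemma is due to Schulz [14]. A third-order version of the second appears in [15]. We include a proof of both.

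**Lemma 2.4** *Let $f\ge0$ be convex and real-analytic, with $0$ as its only zero. Then $f$ has a type, and $m_1,\dots,m_s$ are the orders of vanishing at $0$ of the functions $\tau\mapsto f(\tau v)$, $v\ne0$. If $m_1=2$, then*

$$\|\nabla f(z)\|=o\big(f(z)^{1/2}\big)\quad\text{as } z\to0 \text{ in }\ker\nabla^2f(0). \tag{2.4}$$

*Proof* By convexity, $F_m=\{v:f(\tau v)=O(|\tau|^m)\text{ as }\tau\to0\}$ is a subspace. Hence only finitely many orders $m_1<\dots<m_s$ occur, and they are even. Put $E_i=F_{m_i}\ominus F_{m_{i+1}}$ for $i<s$, and $E_s=F_{m_s}$.

Jensen's inequality in a basis adapted to the $E_i$ shows that $f_t$ stays bounded on bounded sets as $t\to0$. Give each coordinate of $E_i$ the weight $1/m_i$. Taylor's formula of order $m_s$ yields

$$f_t=\sum_\kappa t^{\kappa-1}P_\kappa+o(1)$$

locally uniformly, where $P_\kappa$ collects the monomials of weight $\kappa$. Boundedness forces $P_\kappa=0$ for $\kappa<1$. Thus $f_t\to P:=P_1$, a nonnegative convex polynomial.

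The zero set of $P$ is convex and contains the line through any two of its points, so it is a subspace. It is invariant under $D_t$. If it were nontrivial, it would therefore contain a nonzero vector $v$ of some $E_i$. But such a $v$ has order exactly $m_i$, so $P(v)>0$. Hence $P>0$ on $\{\Phi=1\}$, and taking $t=\Phi(w)$ gives $f\asymp\Phi$ near $0$.

Now let $m_1=2$, so that $\ker\nabla^2f(0)=E_1^\perp$. For $x\in E_1$ and $y\in E_1^\perp$,

$$P(x+y)=P(x)+\langle x,g(y)\rangle+P(y),$$

where the polynomial map $g$ has weight $1/2$. This expression is convex in $y$ for every $x$. Replacing $x$ by $\tau x$ and letting $\tau\to\pm\infty$ shows that $g$ is affine. No constant or linear monomial in $y$ has weight $1/2$, so $g=0$.

Since $\nabla f_t\to\nabla P$ locally uniformly [16, Theorem 25.7], taking $t=\Phi(z)$ proves (2.4) for $\nabla_1f$. The other components are covered by (2.3). □

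Our standing hypothesis on the constraint is:

**(H)** $h$ is convex, real-analytic and nonconstant on $H$, with $\min h=0$ and $0\in\Gamma$.

Under (H), analyticity and convexity make $S$ a subspace. In particular, *bounded linear regularity holds automatically*. A finite convex function that is constant on a line is constant on all parallel lines, so $h$ is invariant under translations by $S$.

For $v\notin S$, let $\operatorname{ord}v$ be the order of vanishing of $\tau\mapsto h(\tau v)$ at $0$. Define

$$a=\min_{v\in H\setminus S}\operatorname{ord}v,\qquad b=\max_{v\in\ker G\setminus S}\operatorname{ord}v,$$

with $b=a$ if $\ker G\subseteq S$. Apply Lemma 2.4 on $S^\perp$ and on $\ker G\ominus\Gamma$. With (2.3) and compactness, this gives on bounded sets

$$\|\nabla h(w)\|\lesssim h(w)^{1-1/a},\qquad d_\Gamma(v)^b\lesssim h(v)\quad(v\in\ker G). \tag{2.5}$$

The first inequality shows that $h^{1/a}$ is Lipschitz on bounded sets, and that $h^{1/a}\lesssim r$ there.

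## 3 Main results

### 3.1 The upper bound

Write (1.3) as

$$w_{k+1}=w_k-\gamma_kG^*Gw_k-\lambda_k\nabla h(w_k),$$

where $\lambda_k\ge0$, and $\lambda_k=0$ if the projected point already lies in $S_k$.

**Lemma 3.1** *If (2.1) holds at step $k$, then for every $z\in\ker G$,*

$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-\frac\varepsilon8\big(\gamma_k\|Gw_k\|^2+r(w_k)^2\big)+2\lambda_kh(z).$$

*Proof* Put $v=w_k-\gamma_kG^*Gw_k$. By (2.1),

$$\|v-z\|^2\le\|w_k-z\|^2-\varepsilon\gamma_k\|Gw_k\|^2,\qquad \|v-w_k\|^2\le2\gamma_k\|Gw_k\|^2.$$

Let $\ell\le h$ be the affine function defining $S_k$. Since $\lambda_k\ell(w_{k+1})=0$,

$$\|w_{k+1}-z\|^2=\|v-z\|^2-\|v-w_{k+1}\|^2+2\lambda_k\ell(z).$$

Finally, $r(w_k)^2\le\|w_k-w_{k+1}\|^2\le4\gamma_k\|Gw_k\|^2+2\|v-w_{k+1}\|^2$. These relations combine to give the claim. □

**Theorem 3.2** *Assume (H), and let the step sizes be admissible with $\sigma_k\to\infty$. Then every RGPA sequence converges to some $w^*\in\Gamma$. If $a=b$, it satisfies (1.4). If $a<b$, then*

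$$\|w_k-w^*\|=O\big(\sigma_k^{-a/(2(b-a))}\big).$$

*Proof* Let $w$ range over a bounded set and put $v=P_{\ker G}w$, so that $\|w-v\|\lesssim\|Gw\|$. By (2.5),

$$d_\Gamma(v)^{b/a}\lesssim h(v)^{1/a}\lesssim h(w)^{1/a}+\|Gw\|.$$

Therefore

$$d_\Gamma(w)^{b/a}\lesssim r(w)+\|Gw\|. \tag{3.1}$$

Discard finitely many iterates so that (2.1) always holds. By Lemma 3.1, $\|w_k-z\|$ is nonincreasing for each $z\in\Gamma$, so the sequence is bounded. Taking $z=P_\Gamma w_k$ and using (3.1), we find that $\Delta_k=d_\Gamma(w_k)^2$ satisfies

$$\Delta_{k+1}\le\Delta_k-\kappa\gamma_k\Delta_k^{b/a}$$

for some $\kappa>0$. If $a=b$, then $\Delta_k\lesssim e^{-\kappa\sigma_k}$. If $\nu=b/a-1>0$, then $\Delta_{k+1}^{-\nu}\ge\Delta_k^{-\nu}+\nu\kappa\gamma_k$ as long as $\Delta_{k+1}>0$, and so $\Delta_k\lesssim\sigma_k^{-1/\nu}$.

Since $\|w_l-w_k\|\le2d_\Gamma(w_k)$ for $l\ge k$, the sequence converges at the stated rates. □

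**Remark 3.3** Suppose instead that $h$ is differentiable and convex, that $h(z)<0$ for some $z$, and that the problem is boundedly linearly regular. For $w\notin S$, convexity gives $d_S(w)\le h(w)\|w-z\|/|h(z)|$. Hence $d_S\lesssim r$ on bounded sets, as in [7, Example 2.10]. Definition 2.1 at $P_Sw$ then gives (3.1) with exponent $1$, and the same proof yields (1.4).

### 3.2 A slow orbit for every function with unequal orders

In this subsection, $f$ has type $(m_1,\dots,m_s)$ with $s\ge2$. Its subgradient projector is

$$Tw=w-\frac{f(w)}{\|\nabla f(w)\|^2}\nabla f(w),\qquad T0=0.$$

Since $Tw$ is the projection of $w$ onto a half-space containing $0$,

$$\|Tw\|^2\le\|w\|^2-\|w-Tw\|^2. \tag{3.2}$$

In particular, $T$ is continuous at $0$, and hence everywhere.

We construct an orbit by choosing successive preimages under $T$. The first lemma supplies a preimage at distance $O(\rho_1)$, the smallest width of the level set $\{f\le t\}$.

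**Lemma 3.4** *For every $K\ge2$ there is $R_0\ge1$ such that the following holds for all small $t$. If $\|v^i\|\le K\rho_i$ for all $i$ and $\|v^s\|\ge\rho_s/2$, then there is $w$ with $Tw=v$ and $\|w-v\|\le R_0\rho_1$.*

*Proof* The point $u=D_t^{-1}v$ lies in a fixed compact set. Since $m_1>1$, we can fix $R>1$ such that

$$\alpha\Phi(u+Re)/R>\beta\Phi(u+e)$$

for all such $u$ and all unit vectors $e$. By (2.2), for small $t$ the function $\tau\mapsto f_t(u+\tau e)/\tau$ is larger at $R$ than at $1$. Its sublevel sets are intervals, and it tends to infinity as $\tau\downarrow0$. Its minimum over $(0,\infty)$ is therefore attained in $(0,R)$.

For a unit vector $e$, define

$$\chi(e)=\min_{\tau>0}\frac{f(v+\tau e)}{\tau},\qquad \nu(e)=\|D_t^{-1}e\|.$$

After rescaling, the preceding paragraph shows that this minimum is attained at some $\tau<R/\nu(e)$, and that $\chi(e)\lesssim t\nu(e)$. If $e\in E_1$, then $\nu(e)=1/\rho_1$ and the last component of $v+\tau e$ remains $v^s$. In that case (2.2) gives $\chi(e)\gtrsim t/\rho_1$.

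As an infimum of continuous functions, $\chi$ is upper semicontinuous. Let $e$ maximize it on the unit sphere. The two estimates give $\nu(e)\gtrsim1/\rho_1$, so the corresponding minimizer satisfies $\tau\lesssim\rho_1$.

Put $w=v+\tau e$ and $\xi=\nabla f(w)$. Minimality in $\tau$ gives $f(w)=\tau\langle\xi,e\rangle$. Convexity then gives $f(x)\ge\langle\xi,x-v\rangle$ for all $x$. Consequently,

$$\chi(\xi/\|\xi\|)\ge\|\xi\|\ge\langle\xi,e\rangle=\chi(e)>0.$$

Maximality of $e$ forces $\xi=\|\xi\|e$. Hence $Tw=w-\tau e=v$. □

Repeated use of Lemma 3.4 may make one component too large. The second lemma supplies a preimage in which that component is small again.

**Lemma 3.5** *There are constants $K_1\ge\dots\ge K_s=2$ with the following property. Fix $K>0$, let $t$ be sufficiently small, and let $1\le j<s$. Suppose that*

$$\|v^i\|\le K\rho_i\ \ (i\le j),\qquad \|v^j\|>K_j\rho_j,\qquad \|v^i\|\le K_i\rho_i\ \ (i>j),\qquad \|v^s\|\ge\rho_s/2.$$

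*Then there is $w$ with $Tw=v$ such that*

$$\|w-v\|\lesssim\rho_j,\qquad \|w^i\|\le K_i\rho_i/2\ \ (i\le j),\qquad \|w^i\|\le(K_i+1)\rho_i\ \ (i>j).$$

*The implied constant depends only on $f$ and $K$.*

*Proof* We choose the $K_j$ in descending order of $j$. Given $K_{j+1},\dots,K_s$, take $R>0$ such that

$$\alpha\Phi(u)\ge2\beta\sum_{i>j}(K_i+1)^{m_i}\quad\text{whenever }\|u\|\ge R. \tag{3.3}$$

Put $K_j=\max\{4R,K_{j+1}\}$. These choices do not involve $K$.

Write $w=x+y$ with $x\in E_1\oplus\dots\oplus E_j$ and $y\in E_{j+1}\oplus\dots\oplus E_s$, and let $\bar y$ be the second part of $v$. Consider

$$\Omega=\{x+y:\ \|D_t^{-1}x\|\le R,\ \|y-\bar y\|\le\rho_j\}.$$

For small $t$, every $w\in\Omega$ satisfies the three asserted bounds. It also satisfies

$$\|w^s\|\ge\rho_s/4,\qquad f(w)\asymp t,\qquad \|x\|\le R\rho_j,\qquad \|w-v\|\ge3R\rho_j.$$

Thus the vector field

$$X(w)=\frac{\nabla f(w)}{f(w)}-\frac{w-v}{\|w-v\|^2}$$

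is continuous on $\Omega$. Any zero of $X$ satisfies $Tw=v$, so it suffices to find one.

On the face $\|D_t^{-1}x\|=R$, (2.2) and (3.3) give $f(w)\ge2f(y)$. Since $\langle\nabla f(w),x\rangle\ge f(w)-f(y)$, we obtain

$$\langle X(w),x\rangle\ge\tfrac12-\tfrac13>0.$$

On the face $\|y-\bar y\|=\rho_j$, (2.3) gives

$$\langle X(w),y-\bar y\rangle=O(\rho_j/\rho_{j+1})-\frac{\rho_j^2}{\|w-v\|^2}.$$

This is negative for small $t$, because $\|w-v\|\lesssim\rho_j$.

Reverse the sign of the $y$-part of $X$. By the two boundary inequalities, the linear homotopy from the resulting field to $w\mapsto w-\bar y$ has no zero on $\partial\Omega$. That field therefore has Brouwer degree one, and $X$ vanishes somewhere in $\Omega$. □

The steps of Lemma 3.5 can be much longer than $\rho_1$. The main point of the next proof is that they occur rarely enough to leave the exponent unchanged.

**Theorem 3.6** *Let $f$ have type $(m_1,\dots,m_s)$ with $s\ge2$, and put $\theta=m_1/(2(m_s-m_1))$. Then $\|T^kw_0\|=O(k^{-\theta})$ for every $w_0$. Moreover, every neighborhood of $0$ contains a point $w_0$ with*

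$$\|T^kw_0\|\asymp k^{-\theta}\qquad(k\ge1).$$

*Proof* By (2.3) and compactness, on bounded sets

$$\|w-Tw\|\gtrsim f(w)^{1/m_1}\gtrsim\|w\|^{m_s/m_1}.$$

The upper bound follows from (3.2) as in Theorem 3.2. We turn to the lower bound.

*Step 1: moving backwards.* Take the $K_i$ from Lemma 3.5. Take $R_0$ from Lemma 3.4, applied with the constant $K_1$, and put $K=K_1+R_0$. For a large integer $n$, use the scale $t=2^{-nm_s}$, so that $\rho_s=2^{-n}$, and define

$$W_n=\{v:\ \rho_s\le\|v\|<2\rho_s,\ \ \|v^i\|\le K\rho_i\text{ for } i<s\}.$$

All implied constants below are independent of $n$. On $W_n$ we have $\|v-v^s\|=o(\rho_s)$, so $\rho_s/2\le\|v^s\|\le2\rho_s$.

From $v\in W_n$, move to a preimage $w$ as follows.

- If $\|v^i\|\le K_i\rho_i$ for all $i<s$, use Lemma 3.4. Call this a move of level $0$.
- Otherwise, let $j<s$ be the largest index with $\|v^j\|>K_j\rho_j$, and use Lemma 3.5. Call this a move of level $j$.

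In either case, $\|w^i\|\le K\rho_i$ for $i<s$. Put $\rho_0=\rho_1$. A move of level $j$ has length $O(\rho_j)=o(\rho_s)$, and $f(w)\asymp t$. The equation $Tw=v$ implies

$$w-v=\|w-v\|^2\,\frac{\nabla f(w)}{f(w)}.$$

By (2.3), a move of level $j$ therefore satisfies

$$\|w^i-v^i\|\lesssim\rho_j^2/\rho_i\qquad(1\le i\le s). \tag{3.4}$$

Also $\|w-v\|=f(w)/\|\nabla f(w)\|\gtrsim\rho_1$. By (3.2), each move increases the squared norm by at least a fixed multiple of $\rho_1^2$. After finitely many moves, we reach a first point of norm at least $2\rho_s$. Its norm is at most $\frac52\rho_s$. It belongs to $W_{n-1}$, because every $\rho_i$ increases when $n$ decreases.

Thus a passage through $W_n$ that starts at norm at most $\frac54 2^{-n}$ is followed by a passage through $W_{n-1}$ that starts at norm at most $\frac54 2^{-(n-1)}$.

*Step 2: counting the moves.* Let $N_j$ be the number of moves of level $j$ in one such passage.

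Fix $j\ge1$ and consider any move of level $j$ other than the first. Immediately before it, the $j$th component has norm greater than $K_j\rho_j$. Immediately after the latest preceding move of level at least $j$, that norm was at most $K_j\rho_j/2$. The intervening moves all have level less than $j$, and together they change the $j$th component by at least $\rho_j$.

These intervals are disjoint for different moves of level $j$. Hence (3.4) gives

$$(N_j-1)\rho_j^2\lesssim\sum_{i=0}^{j-1}N_i\rho_i^2\qquad(1\le j<s).$$

Induction on $j$ yields

$$\sum_{i=0}^{s-1}N_i\rho_i^2\lesssim N_0\rho_1^2+\rho_{s-1}^2. \tag{3.5}$$

During the passage, the norm of the last component grows from at most $\frac54\rho_s$ to at least $(2-o(1))\rho_s$. By (3.4) with $i=s$, the left side of (3.5) is at least a fixed multiple of $\rho_s^2$. Since $\rho_{s-1}=o(\rho_s)$, there is $\kappa>0$ such that, for all large $n$,

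$$N_0\ge\kappa(\rho_s/\rho_1)^2=\kappa2^{n/\theta}. \tag{3.6}$$

*Step 3: passing to an infinite orbit.* Fix a large $n_0$ and a unit vector $e\in E_s$. For $l>n_0$, start at $2^{-l}e$ and move backwards through $W_l,\dots,W_{n_0}$. This ends at a point $v_l$ with $\|v_l\|\le2^{2-n_0}$.

The forward orbit of $v_l$ retraces these moves with nonincreasing norms. By (3.6),

$$\|T^kv_l\|\ge2^{-n}\quad\text{whenever } n_0\le n\le l\text{ and } k\le\kappa2^{n/\theta}.$$

Let $w_0$ be a cluster point of $(v_l)$. By continuity of $T$, it satisfies these inequalities for all $n\ge n_0$. For each $k$, choosing the least eligible $n$ gives $\|T^kw_0\|\gtrsim k^{-\theta}$. Since $n_0$ can be arbitrarily large, $w_0$ can be arbitrarily close to $0$. □

This orbit satisfies $\min_{i\le k}f(T^iw_0)\gtrsim k^{-\theta m_s}$. For $m_1\le2$, this matches the upper bound of [10, Theorem 4.1] with Hölder smoothness exponent $m_1-1$ and growth exponent $m_s$.

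**Corollary 3.7** *Let $c$ be convex, real-analytic and nonconstant, with $\min c=0$. Let $a$ and $b$ be its least and greatest finite orders of vanishing along lines through a minimizer. Consider (1.1) with $H_1=H_2=H_3$, $A=B=I$ and $q=c$.*

(i) *If $a<b$, there is a starting point from which RGPA satisfies $\|w_k-w^*\|\asymp k^{-a/(2(b-a))}$ for every choice of step sizes.*

(ii) *With admissible step sizes bounded away from zero, RGPA converges linearly from every starting point if and only if $a=b$. The same equivalence holds for Polyak's method applied to $c$.*

*Proof* Translate a minimizer to $0$. The numbers $a,b$ agree with those of Section 2 for $h(x,y)=c(x)+c(y)$, because $\ker G$ is the diagonal. For any step size, RGPA maps $(x,x)$ to $(Tx,Tx)$, where $T$ is the subgradient projector of $c$.

The subspace $C^\perp$ is invariant under $T$. By Lemma 2.4, the restriction of $c$ to it has a type with $m_1=a$ and $m_s=b$. Theorem 3.6 now proves (i) and both necessity statements in (ii). Sufficiency follows from Theorem 3.2, applied with $h=c$ and $G=0$ in the case of Polyak's method. □

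### 3.3 Arbitrary coupling operators

The orbits above stay in $\ker G$. We now allow the gradient step and the projection to interact, assuming that $L=\nabla^2h(0)$ is nonzero. Under (H), this is equivalent to $a=2$.

The proof follows an unstable oscillation of a rescaled iteration, using a shooting argument of Ważewski type. For periodic orbits of Polyak's method itself, see [10, 13].

**Theorem 3.8** *Assume (H), with $a=2<b$. Let $\gamma_k=\gamma>0$ be constant, with $\gamma\|G\|^2<2$. Then every neighborhood of $0$ contains a starting point from which RGPA satisfies*

$$\|w_k-w^*\|\asymp k^{-1/(b-2)}\qquad(k\ge1).$$

*Proof* The upper bound is Theorem 3.2. Both $\nabla h$ and $G^*$ take values in $\Gamma^\perp$. Restricting to that subspace leaves $a,b$ unchanged, so we may assume $\Gamma=\{0\}$. Put

$$M=I-\gamma G^*G,\qquad Z=\ker L\cap\ker G,\qquad W=Z^\perp.$$

The subspace $Z$ is nonzero. Its nonzero vectors have finite orders greater than $2$, and the largest is $b$. The operators $L,M$ preserve $W$, and $M$ is the identity on $Z$.

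*Step 1: rescaling.* Write $w=z+\sqrt t\,u$ with $z\in Z\setminus\{0\}$, $t=h(z)$ and $u\in W$. By (2.4), applied on $S^\perp$, we have $\nabla h(z)=o(\sqrt t)$ as $z\to0$. Taylor expansion at $z$ gives, uniformly for bounded $u$,

$$h(w)=t\big(1+\tfrac12\langle Lu,u\rangle+o(1)\big),\qquad \nabla h(w)=\sqrt t\,\big(Lu+o(1)\big). \tag{3.7}$$

For $Lu\ne0$, define

$$\Lambda(u)=\frac{1-\frac12\langle Lu,u\rangle+\langle Lu,Mu\rangle}{\|Lu\|^2},\qquad F(u)=Mu-\Lambda(u)Lu.$$

Let $u$ range over a compact set on which $Lu\ne0$ and $\Lambda(u)>0$. The multiplier of the RGPA step is

$$\lambda=\frac{[h(w)+\langle\nabla h(w),Mw-w\rangle]_+}{\|\nabla h(w)\|^2}=\Lambda(u)+o(1).$$

Denote the coordinates of the next iterate by primes. By (3.7), $z'=z+o(\sqrt t)$. Since $\sqrt h$ is locally Lipschitz, it follows that

$$t'=t(1+o(1)),\qquad u'=F(u)+o(1). \tag{3.8}$$

In particular, $z'\ne0$.

*Step 2: the limiting oscillation.* The operator $I+M$ is positive definite. Let $\mu>0$ be the largest number for which $J=I+M-\mu L$ is positive semidefinite on $W$. Then $\ker J\subseteq W$ is nonzero, and the quadratic form of $L$ is positive definite on it. Moreover, $\|J\|<2$ on $W$, because $2I-J=\gamma G^*G+\mu L$ is positive definite there.

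Define on $W$

$$\varphi(u)=\langle Lu,u\rangle-\tfrac23,\qquad \psi(u)=\langle Ju,u\rangle^{1/2},\qquad \Sigma=\{\varphi=\psi=0\}.$$

The set $\Sigma$ is nonempty and compact. Direct substitution gives $\Lambda(u)=\mu$ and $F(u)=-u$ on $\Sigma$. Projecting onto $\ker J$ and rescaling shows that $d_\Sigma(u)\lesssim|\varphi(u)|+\psi(u)$ whenever the right side is small.

Write such a point as $u=\bar u+\delta$, with $\bar u$ a nearest point of $\Sigma$, and put $\xi=L\bar u$. Since $M-\mu L=J-I$, we have $-F(u)=\bar u+\tilde\delta$, where

$$\tilde\delta=\delta-J\delta+(\Lambda(u)-\mu)\xi+O(\|\delta\|^2).$$

Expanding the identity $\langle Lu,F(u)\rangle=\frac12\langle Lu,u\rangle-1$ gives

$$\langle\xi,\tilde\delta\rangle=-2\langle\xi,\delta\rangle+O(\|\delta\|^2).$$

Also $\varphi(u)=2\langle\xi,\delta\rangle+O(\|\delta\|^2)$. With $\Pi$ the orthogonal projection onto $\xi^\perp$, we conclude that

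$$\varphi(F(u))=-2\varphi(u)+O(\|\delta\|^2),\qquad \tilde\delta=\delta-\Pi J\delta+O\big(|\varphi(u)|+\|\delta\|^2\big). \tag{3.9}$$

Next,

$$\psi(\delta-\Pi J\delta)^2\le\psi(\delta)^2-(2-\|J\|)\|\Pi J\delta\|^2.$$

We have $J\delta\perp\bar u$, whereas $\langle\xi,\bar u\rangle=2/3$. Hence $\|\Pi J\delta\|\gtrsim\|J\delta\|\gtrsim\psi(\delta)$, uniformly in $\bar u\in\Sigma$. Since $\psi(u)=\psi(\delta)$ and $\psi(F(u))=\psi(\tilde\delta)$, there are $\kappa\in(0,1)$ and $\kappa_1>0$ with

$$\psi(F(u))\le\kappa\psi(u)+\kappa_1|\varphi(u)|+O(\|\delta\|^2). \tag{3.10}$$

*Step 3: choosing the starting point.* Put $\kappa_2=(\kappa_1+1)/(1-\kappa)$ and

$$U=\{u\in W:\ |\varphi(u)|\le\eta,\ \psi(u)\le\kappa_2\eta\}.$$

Fix a small $\eta>0$. By (3.8)–(3.10), for all sufficiently small $z\ne0$ and all $u\in U$, we have $\psi(u')\le\kappa_2\eta$ and

$$\varphi(u)=\eta\ \Rightarrow\ \varphi(u')<-\eta,\qquad \varphi(u)=-\eta\ \Rightarrow\ \varphi(u')>\eta. \tag{3.11}$$

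Apply Lemma 2.4 to $h|_Z$, and let $Y$ be the last block, whose order is $b$. Choose a small $z_0\in Y\setminus\{0\}$ and any $\bar u\in\Sigma$. Consider the starting points

$$w_0(\tau)=z_0+\sqrt{h(z_0)}\,\tau\bar u,\qquad \tau\in I_0=\{\tau>0:|\varphi(\tau\bar u)|\le\eta\}.$$

Lemma 3.1 gives $\|w_k\|\le\|w_0\|$, so $z_k$ remains small along all these orbits.

Suppose that on a compact interval $I_k$, the iterate $w_k$ depends continuously on $\tau$, with $z_k\ne0$ and $u_k\in U$, and that $\varphi(u_k)$ takes both values $\pm\eta$. This holds for $k=0$. By (3.11) and the intermediate value theorem, some compact subinterval $I_{k+1}$ has the same properties at time $k+1$. Any $\tau\in\bigcap_kI_k$ gives an orbit with $z_k\ne0$ and $u_k\in U$ for all $k$.

*Step 4: the rate.* Along this orbit, (3.7) gives $\lambda_k\lesssim1$ and $r(w_k)^2\asymp t_k$. The constants here and in (3.12)–(3.14) are independent of the small vector $z_0$. Put $y_k=P_Yw_k$ and $x_k=w_k-y_k$.

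The type of $h|_Z$ gives $h(z_k+y_k)\lesssim t_k$. Since $\sqrt h$ is locally Lipschitz and $\|w_k-z_k\|\lesssim\sqrt{t_k}$, convexity yields

$$\langle\nabla h(w_k),y_k\rangle\le h(w_k+y_k)\lesssim t_k.$$

As $y_{k+1}=y_k-\lambda_kP_Y\nabla h(w_k)$, we get

$$\|y_{k+1}\|^2\ge\|y_k\|^2-\kappa_3t_k. \tag{3.12}$$

Lemma 3.1 with $z=y_k$ gives

$$\|x_{k+1}\|^2\le\|w_{k+1}-y_k\|^2\le\|x_k\|^2-\kappa_4t_k+\kappa_5\|y_k\|^b, \tag{3.13}$$

where $\kappa_3,\kappa_4,\kappa_5>0$. Put $\omega=\kappa_4/(2\kappa_3)$ and $V_k=\omega\|y_k\|^2-\|x_k\|^2$. Then

$$V_{k+1}\ge V_k+\tfrac12\kappa_4t_k-\kappa_5\|y_k\|^b. \tag{3.14}$$

We have $V_0>0$ for small $z_0$, because $y_0=z_0$ and $\|x_0\|^2\lesssim\|z_0\|^b$.

If $V_{k+1}<V_k$, then (3.14) gives $t_k\lesssim\|y_k\|^b$. In that case $\|w_k-z_k\|\lesssim\|y_k\|^{b/2}$, and each block of $z_k$ of order $m<b$ has norm $O(\|y_k\|^{b/m})$. Thus $\|x_k\|=o(\|y_k\|)$, and $V_k\ge\frac\omega2\|y_k\|^2$ when $z_0$ is small. So, whether or not $V_k$ decreases, there is a fixed $\kappa_6$ such that

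$$V_{k+1}\ge V_k-\kappa_6V_k^{b/2}\quad\text{whenever }V_k>0.$$

Since $V_k\le\omega\|w_0\|^2$ is small, all $V_k$ are positive, and

$$V_{k+1}^{-(b-2)/2}\le V_k^{-(b-2)/2}+O(1).$$

Therefore $\|w_k\|^2\ge V_k/\omega\gtrsim k^{-2/(b-2)}$. The limit is $w^*=0$, which proves the theorem. □

**Corollary 3.9** *Assume (H) and $\nabla^2h(0)\ne0$. Let $\gamma_k=\gamma>0$ with $\gamma\|G\|^2<2$. Then RGPA converges linearly from every starting point if and only if*

$$\ker\nabla^2h(0)\cap\ker G=\Gamma.$$

*Proof* The condition says that every vector of $\ker G\setminus S$ has order $2$, that is, $b=2$. Apply Theorems 3.2 and 3.8. □

## 4 Examples

**Example 4.1** Take $H_1=H_3=\mathbb R$, $H_2=\mathbb R^2$, an even integer $b\ge4$, and

$$c(x)=x^2,\qquad q(y)=\|y\|^b,\qquad Ax=x,\qquad By=y_1.$$

Both $C$ and $Q$ are singletons, hence polyhedra, and $\|G\|^2=2$. The hypotheses of [6, Theorem 3.2 and Corollary 3.3] hold for every constant $\gamma\in(0,1)$.

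However, $\ker\nabla^2h(0)\cap\ker G$ is the $y_2$-axis. Theorem 3.8 gives an orbit with $\|w_k\|\asymp k^{-1/(b-2)}$, so both statements fail. Since $b$ is arbitrary, their hypotheses do not guarantee any fixed polynomial rate.

This example also separates (1.2) from (1.3), which are identified in [6]. For the separate half-spaces,

$$d_{C_k\times Q_k}(w_k)^2=\frac{x_k^2}{4}+\frac{\|y_k\|^2}{b^2}\ge\frac{\|w_k\|^2}{b^2}.$$

The argument of Lemma 3.1 with $z=0$ applies to the projection onto $C_k\times Q_k$, because this set contains $0$. Hence (1.2) converges linearly from every starting point. Here the loss of linear convergence is caused entirely by adding the two constraints.

**Example 4.2** Take $A=B=I$ on $\mathbb R^3$ and

$$c(x)=q(x)=x_1^4+x_2^6+x_3^{12}.$$

The Hessian vanishes at the solution, and $(a,b)=(4,12)$. By Corollary 3.7, there is one starting point whose error has exact order $k^{-1/4}$ for every choice of step sizes. The function $c=q=\|\cdot\|^{12}$ describes the same sets and the same SEP. With that description, RGPA converges linearly for all admissible step sizes bounded away from zero.
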